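# The Price of Limited Cooperation in Temporal Fair Scheduling for Multi-cell Full-duplex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-cell full-duplex (FD) network, an optimal opportunistic scheduler may need the current state of every channel. In this paper, the sum-rate lost when each base station sees only the channels within distance $r$ is characterized. The model has a planar layout, a bounded number of users per cell, fixed powers, truncated Shannon rates, and fading that is independent across cell pairs and time-slots. Inter-cell gains are bounded by a path-loss law with exponent $\alpha$. The worst-case loss per cell is shown to be of order $r^{-\theta}$, where $\theta$ equals $\alpha/4$, $(\alpha-1)/2$, $(4-\alpha)/(7-2\alpha)$ and $1$ on the four intervals separated by $\alpha=2,\,5/2,\,3$. The upper and lower bounds agree up to constants, except for logarithmic factors at $\alpha=5/2$ and $\alpha=3$. The upper bound does not depend on the network size or the fairness window-length, and all temporal demands are met exactly. In particular, local cooperation is asymptotically optimal even for $\alpha\le 2$, where the aggregate interference can be unbounded. Achievability uses threshold based strategies that share a forecast of the interference, and the converse applies to every local scheduler.

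## I. Introduction

A full-duplex (FD) base station (BS) can serve an uplink (UL) user and a downlink (DL) user in the same resource block. The benefit depends on the interference between the two users, and hence on scheduling. For a single cell, Shahsavari, Shirani, Khojastepour and Erkip [1] studied joint user and mode selection under temporal fairness, building on [2], [3]. They showed that threshold based strategies (TBS) are optimal under long-term demands and gave an asymptotically optimal strategy for short-term demands. They left multi-cell scheduling with limited BS cooperation for future work.

In a network of cells, each decision changes the interference in all other cells. Current channel states, however, can be exchanged only over a limited distance before they become outdated. The basic question is how much of the centralized utility survives when cooperation is limited to a radius $r$.

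Several lines of research bear on this question. Inter-cell interference has been analyzed in the limit of many users [4] and of many antennas [5]. The limits of joint signal processing in clusters were studied in [6]. Distributed algorithms for mode and user selection appear in [7], [8], and the role of shared randomness in distributed scheduling is treated in [9]. The closest guarantees come from shifted partitions [10], which were applied to wireless scheduling in [11], [12]. For finite-range interference in the plane, clusters of diameter $r$ lose $O(1/r)$ per cell.

Under power-law path loss, the partition argument pays for all interference that crosses a cluster boundary. It gives $O(r^{2-\alpha})$ for $2<\alpha<3$ and no vanishing bound for $\alpha\le2$. The latter range contains free-space propagation and the line-of-sight exponent $1.69$ used in [1]. To our knowledge, the correct order in these ranges was not known. This paper contributes the following, under the assumptions of Section II.

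- We determine the exponent of the worst-case loss for every $\alpha>0$, under both short-term and long-term temporal fairness.
- We convert any centralized scheduler into local TBSs that preserve the law of each cell's entire action sequence. Every temporal demand is therefore preserved.
- We prove a bound that needs no geometry. If every link between clusters has strength at most $\epsilon$, the loss is $O(\epsilon^{1/4})$, however many such links there are. This order is tight.
- We construct networks with two users per cell on which no local scheduler achieves a better exponent.

The proofs use several known ideas. Estimating many weak interactions from a small sample goes back to [13], and conditioning on a sample to remove correlations to [14], [15]. The cost of conditioning is bounded by mutual information, as in [16]. The converse draws on the domain argument of Imry and Ma [17] and on hierarchical couplings in the spirit of Dyson [18].

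*Notation:* We write $[s]=\{1,\dots,s\}$ and $z^+=\max\{z,0\}$. Logarithms are natural, and $|x-y|$ is the $\ell_\infty$ distance. Entropy and mutual information are $\mathbb H$ and $\mathbb I$. The letters $c,C$ denote positive constants that may change between lines and depend only on the parameters $n,\gamma,B,\alpha$ below.

## II. System Model

The cells form a finite set $\Lambda\subset\mathbb Z^2$ of size $N$. Each cell has one FD BS and at most $n$ half-duplex (HD) users, where $n\ge2$. BSs and users are called *nodes*. Transmit powers are fixed, and $G_{uv}\ge0$ is the power that node $v$ receives from node $u$, divided by the noise power.

The *strength* of a link is $\mathbb EG_{uv}^2/\mathbb EG_{uv}$, with $0/0=0$. It is at least the mean gain. It equals the mean gain for a static link and twice the mean gain under Rayleigh fading.

For an unordered pair of cells $e=\{x,y\}$, possibly with $x=y$, let $G_{e,t}$ collect all gains between nodes of $x$ and nodes of $y$ in time-slot $t$. We assume the following.

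- **(A1)** The vectors $G_{e,t}$ are independent over $e$ and $t$, and identically distributed over $t$.
- **(A2)** Every link between distinct cells $x,y$ has strength at most $B|x-y|^{-\alpha}$.

Reciprocal channels are allowed, and the gains inside a cell may have any joint law.

### A. Communication Modes and Utility

In each time-slot, cell $x$ chooses an *action* from a nonempty set $\mathsf V_x$ of virtual users. As in [1], virtual user $\mathbf v_{i,j}$ activates user $i$ in UL and user $j\ne i$ in DL, and index $0$ means that the direction is unused. Thus $|\mathsf V_x|\le(n+1)^2$, and at most two nodes of a cell transmit.

Let $o$ denote the BS, and let $I_v$ be the total gain to node $v$ from the active transmitters of other cells. Let $\Phi(z)=\min\{\ln(1+z),\gamma\}$. In FD operation, the DL user either treats the UL signal as noise (IN) or applies successive interference cancellation (SIC). The four modes have rates

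$$R^{\text{HD-UL}}=\Phi\Big(\frac{G_{io}}{1+I_o}\Big),\qquad R^{\text{HD-DL}}=\Phi\Big(\frac{G_{oj}}{1+I_j}\Big),$$

$$R^{\text{FD-IN}}=\Phi\Big(\frac{G_{io}}{1+G_{oo}+I_o}\Big)+\Phi\Big(\frac{G_{oj}}{1+G_{ij}+I_j}\Big),$$

$$R^{\text{FD-SIC}}=\Phi\Big(\min\Big\{\frac{G_{io}}{1+G_{oo}+I_o},\frac{G_{ij}}{1+G_{oj}+I_j}\Big\}\Big)+\Phi\Big(\frac{G_{oj}}{1+I_j}\Big).$$

The utility $R_x\in[0,2\gamma]$ of cell $x$ is the largest rate among the modes available to its action.

### B. Temporal Fair Scheduling with Limited Cooperation

**Definition 1 ($s$-scheduler).** An $s$-scheduler $Q$ chooses actions $Q_{x,t}$, $t\in[s]$, as functions of the channels up to time $t$ and of a shared random seed independent of the channels. It is *fair* if, with probability one, the fraction of the $s$ slots in which each user is active in each direction lies between prescribed lower and upper demands. Its utility per cell is

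$$U^Q=\frac1{Ns}\sum_{x\in\Lambda}\sum_{t\in[s]}\mathbb ER_{x,t}.$$

For long-term fairness, written $s=\infty$, we use the stationary formulation. A one-slot scheduler is repeated with independent seeds, and the demands constrain its activation probabilities.

**Definition 2 (Cooperation Radius).** A scheduler has radius $r$ if $Q_{x,t}$ depends only on the seed and on those $G_{e,t'}$, $t'\le t$, for which both cells of $e$ are within distance $r$ of $x$.

Let $U_s^*$ be the supremum of $U^Q$ over fair schedulers, and $U^*_{s,r}$ the supremum over fair schedulers of radius $r$.

**Definition 3 (Price of Limited Cooperation).** For fixed $n,\gamma,B,\alpha$,

$$L_s(r)=\sup\,\big(U_s^*-U_{s,r}^*\big),$$

where the supremum is over all networks satisfying (A1) and (A2) and all feasible demands.

## III. The Price of Limited Cooperation

Define

$$\theta(\alpha)=\begin{cases}\alpha/4,&0<\alpha\le2,\\ (\alpha-1)/2,&2\le\alpha\le5/2,\\ (4-\alpha)/(7-2\alpha),&5/2\le\alpha\le3,\\ 1,&\alpha\ge3.\end{cases}$$

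**Theorem 1.** *For every $\alpha>0$, every $s\in\mathbb N\cup\{\infty\}$ and every integer $r\ge2$,*

$$c\,r^{-\theta(\alpha)}\le L_s(r)\le C\,r^{-\theta(\alpha)}(\ln r)^{\chi(\alpha)},$$

*where $\chi(5/2)=3/4$, $\chi(3)=1$, and $\chi(\alpha)=0$ otherwise.*

Appendix B derives the upper bound from Theorem 2 below. The lower bound is Theorem 3. Table I compares the exponent with that of the partition argument. Its first and last columns are the two path-loss exponents used in [1].

**Table I.** Decay exponent of the loss in $r$.

| $\alpha$ | 1.69 | 2 | 2.25 | 2.5 | 2.75 | 4.33 |
|---|---|---|---|---|---|---|
| Partition argument | 0 | 0 | 1/4 | 1/2 | 3/4 | 1 |
| Exact exponent $\theta$ | 0.4225 | 1/2 | 5/8 | 3/4 | 5/6 | 1 |

The regimes reflect two ways of handling the links of length about $\ell$ that cross a cluster boundary. Suppose $\alpha>2$. Ignoring these links costs about $\ell^{3-\alpha}/r$ per cell. Alternatively, the clusters can agree in advance on the interference these links will carry. This sacrifices some opportunism and costs about $r^{-3/4}\ell^{(5-2\alpha)/4}$.

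The price is set by the length for which the cheaper option costs most. This length is $r$ for $\alpha<5/2$, is $r^{1/(7-2\alpha)}$ for $5/2<\alpha<3$, and is $1$ for $\alpha>3$. For $\alpha\le2$ the exponent stays positive because a large interference power needs to be predicted only to within a small relative error.

## IV. Sampled Threshold Based Strategies

This section makes no use of geometry. Fix a partition of the cells into clusters. For a cluster $\mathcal K$, let $Q_{\mathcal K,t}$ be its joint action and let $G_{\mathcal K,t}$ collect the channels with both ends in $\mathcal K$.

Divide the unordered pairs of cells from different clusters into finitely many *classes*. For class $k$, we use the following quantities.

- $\Lambda_k$ is the set of cells that belong to a pair of the class, and $p_k=|\Lambda_k|/N$.
- $\epsilon_k>0$ bounds the strength of every link of the class.
- $m_k\in(0,1]$ satisfies $\min\{1,\sum_u\mathbb EG_{uv}\}\le m_k$ for every node $v$, where the sum is over links of the class.
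- $\tau_k\in[0,1]$ is a sampling rate of our choice.

We need a standard form of Lagrangian duality.

**Lemma 1.** *Let $\pi$ be a probability distribution with finite support $\mathcal Q$, let $G$ be random, and let $f(q,G)$ be bounded. There exist thresholds $\lambda(q)$ and a randomized rule whose output has law $\pi$ and almost surely maximizes $f(q,G)+\lambda(q)$ over $\mathcal Q$.*

*Proof.* For a distribution $\pi'$ on $\mathcal Q$, let $\phi(\pi')$ be the largest value of $\mathbb Ef(Q,G)$ over randomized rules with output law $\pi'$. The maximum is attained by weak compactness, and $\phi$ is concave. Since $\pi$ is in the relative interior of the simplex, $\phi$ has a supergradient $-\lambda$ there. An optimal rule for $\pi$ therefore maximizes $\mathbb E[f(Q,G)+\lambda(Q)]$ over all rules, so it maximizes pointwise almost surely. ∎

**Definition 4 (STBS).** The *sampled threshold based strategy* $Q'$ associated with an $s$-scheduler $Q$ is constructed as follows.

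1. *Reference run.* Before operation, run $Q$ on an independent simulated copy of the channels. For each $k$, independently put each cell of $\Lambda_k$ into a sample $\mathcal P_k$ with probability $\tau_k$. The shared variable $Z$ consists of the samples and the action sequences of the sampled cells.

2. *Forecast.* For a node $v$ and a slot $t$, add the mean gains to $v$ over class-$k$ links from the transmitters of $\mathcal P_k$ that are active in the reference run. Divide by $\tau_k$ to obtain $\hat I_{v,k,t}$, and set $\hat I_{v,k,t}=0$ if $\tau_k=0$. Let $f_{\mathcal K,t}(q,G_{\mathcal K})$ be the sum-rate of $\mathcal K$ under joint action $q$ when the interference from other clusters at each node $v$ is replaced by $\sum_k\hat I_{v,k,t}$.

3. *Operation.* In slot $t$, let $\pi$ be the conditional law of $Q_{\mathcal K,t}$ given $(Z,Q_{\mathcal K,1},\dots,Q_{\mathcal K,t-1})$ in the reference run, evaluated at $Z$ and the cluster's actual past actions. Cluster $\mathcal K$ applies the rule of Lemma 1 for $\pi$ and $f_{\mathcal K,t}$ to its actual channels, with independent randomization.

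The clusters exchange no messages during operation.

**Theorem 2.** *Assume (A1), and assume that all inter-cell links have strength at most $B$. For every $s$-scheduler $Q$, the action sequence of each cluster has the same law under $Q'$ as under $Q$. Moreover,*

$$U^Q-U^{Q'}\le C\Bigg[\Big(\sum_kp_k\tau_k\Big)^{1/2}+\sum_{k:\tau_k>0}p_k\sqrt{\frac{\epsilon_km_k}{\tau_k}}+\sum_{k:\tau_k=0}p_km_k\Bigg],\tag{1}$$

*where $C$ depends only on $n,\gamma,B$.*

Appendix A contains the proof. The three terms are the lost opportunism, the forecast error, and the ignored interference. Since the laws are preserved, $Q'$ is fair whenever $Q$ is. The one-slot case covers long-term fairness.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that every link between different clusters has strength at most $\epsilon\le1$. Then clusters that exchange no channel information can meet any feasible demands with utility at least $U_s^*-C\epsilon^{1/4}$. For every $\epsilon\in(0,1]$, there is a network with two clusters in which they must lose at least $c\,\epsilon^{1/4}$.*

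The first claim is (1) with a single class, $m=1$ and $\tau=\sqrt\epsilon$. The second is proved at the end of Appendix C.

## V. Networks that Require Cooperation

**Theorem 3.** *For every $\alpha>0$ and integer $r\ge2$, there is a network satisfying (A1) and (A2), with two users per cell and static inter-cell gains, such that*

$$U_s^*-U_{s,r}^*\ge c\,r^{-\theta(\alpha)}$$

*for every $s$ when the demands are vacuous. For $s=\infty$, the same bound holds when the two users of each cell must receive equal shares. The bound remains valid if every BS also knows all past channels and actions of the network.*

The construction, given in Appendix C, uses only inter-user interference. Its building block is a square of side proportional to $b$ that turns the fading of $b^2$ cells into a single binary decision worth order $b$.

For $\alpha\le5/2$, many such decisions jointly affect a distant group of DL users, who cannot learn them in time. For $\alpha>5/2$, one decision must be followed along a corridor longer than the cooperation radius.

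## VI. Conclusion

We have determined the worst-case exponent of the loss due to limited cooperation in planar FD networks with independent fading, for every path-loss exponent. Local threshold strategies attain this exponent and preserve the temporal guarantees of the centralized scheduler exactly.

Three questions remain open. The logarithmic factors at $\alpha=5/2$ and $\alpha=3$ are not settled. The STBS is built from the law of a centralized scheduler, and we do not give an efficient way to compute its thresholds. Finally, the converse chooses the gains freely below the path-loss bound, so networks whose mean gains follow the path-loss law exactly may have a smaller price.

## Appendix A: Proof of Theorem 2

### A. Preliminaries

For $I,I'\ge0$, define

$$d(I',I)=\min\Big\{1,\Big(\ln\frac{1+I'}{1+I}\Big)^+\Big\}\le\frac{(I'-I)^+}{1+I}.$$

This function satisfies the triangle inequality. It does not increase when the same nonnegative number is added to both arguments. Consequently, $d(\sum_k I_k',\sum_k I_k)\le\sum_k d(I_k',I_k)$.

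Dividing the argument of $\Phi$ by $e^z$, with $z\ge0$, reduces $\Phi$ by at most $z$. Since $0\le R_x\le2\gamma$, for a fixed action and fixed gains inside the cell we obtain

$$R_x(I)-R_x(I')\le2\max\{1,\gamma\}\sum_{v\in x}d(I_v',I_v).\tag{2}$$

Let $G_{y\to v}(q)$ be the total gain to a node $v\notin y$ from the active transmitters of cell $y$, and let $g_{y\to v}(q)$ be its mean. There are at most two such transmitters. If the links have strength at most $\epsilon$, then

$$g_{y\to v}\le2\epsilon,\qquad\mathbb EG_{y\to v}^2\le2\epsilon\,g_{y\to v}.\tag{3}$$

We use three known inequalities.

**(F1)** For independent $X_i\ge0$ and $z>0$,

$$P\Big(\sum_i X_i\le\sum_i\mathbb EX_i-z\Big)\le\exp\Big(-\frac{z^2}{2\sum_i\mathbb EX_i^2}\Big).$$

This is Chernoff's bound combined with $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**(F2)** [19] Let $Y_v\ge0$ be functions of independent variables, each of which enters at most $\kappa$ of the functions. Then $\mathbb E\prod_vY_v\le\prod_v(\mathbb EY_v^\kappa)^{1/\kappa}$.

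**(F3)** [20, Theorem 2] Let $F$ be a bounded function of independent variables $G=(G_e)$. Let $F^e$ be its value after $G_e$ is resampled, and set $V=\sum_e\mathbb E[((F-F^e)^+)^2\mid G]$. For $\beta>0$ and $a>\beta^2$,

$$\ln\mathbb Ee^{\beta(F-\mathbb EF)}\le\frac{\beta^2}{a-\beta^2}\ln\mathbb Ee^{aV}.$$

The first lemma limits how far any choice of actions can push the interference below its mean.

**Lemma 2.** *Consider a set of pairs of distinct cells within $\mathcal A\subseteq\Lambda$, whose links have strength at most $\epsilon$. For a joint action $q$ of $\mathcal A$, let $I_v(q)$ be the interference over these links and $\bar I_v(q)$ its mean. Set*

$$D_v(q)=\frac{(\bar I_v(q)-I_v(q))^+}{\sqrt{\bar I_v(q)}},\qquad X=\max_q\sum_vD_v(q)^2,$$

*where $v$ ranges over the nodes of $\mathcal A$ and $0/0=0$. Then $\ln\mathbb Ee^{cX/\epsilon}\le C|\mathcal A|$, with constants depending only on $n$. In particular, $\mathbb EX\le C\epsilon|\mathcal A|$.*

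*Proof.* Fix $q$. By (3) and (F1), $P(D_v>z)\le e^{-z^2/(4\epsilon)}$, so $\mathbb Ee^{D_v^2/(8\epsilon)}\le2$. Each $G_e$ enters at most $\kappa=2(n+1)$ of the variables $D_v$. By (F2),

$$\mathbb E\exp\Big(\frac1{8\kappa\epsilon}\sum_vD_v^2\Big)\le2^{|\mathcal A|/2}.$$

Sum over the at most $(n+1)^{2|\mathcal A|}$ joint actions. The last claim follows from Jensen's inequality. ∎

**Lemma 3.** *Fix a cluster $\mathcal K$, a forecast and thresholds. Let $F(G_{\mathcal K})=\max_q\{f_{\mathcal K,t}(q,G_{\mathcal K})+\lambda(q)\}$, where $q$ ranges over any nonempty set of joint actions. There is $\beta_0>0$, depending only on $n,\gamma,B$, such that*

$$\ln\mathbb Ee^{\beta(F-\mathbb EF)}\le C\beta^2|\mathcal K|,\qquad0<\beta\le\beta_0.$$

*Proof.* Use the notation of Lemma 2 for all pairs of distinct cells of $\mathcal K$, with $\epsilon=B$. Evaluate all quantities at a maximizer $q^*$ of $F$.

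Resampling the gains inside one cell changes $F$ by at most $2\gamma$. For $e=\{x,y\}$ with $x\ne y$, let $G'$ denote the resampled gains. Keeping the action $q^*$ and applying (2),

$$F-F^e\le C\sum_{v\in x}\frac{G'_{y\to v}}{1+I_v}+C\sum_{v\in y}\frac{G'_{x\to v}}{1+I_v}.$$

Square, average over $G'$, and use (3). This gives

$$V\le C|\mathcal K|+C\sum_v\frac{\bar I_v}{(1+I_v)^2}.$$

A term of the sum is at most $1/2$ if $I_v\ge\bar I_v/2$. Otherwise it is at most $\bar I_v\le4D_v^2$. Hence $V\le C(|\mathcal K|+X)$. By Lemma 2, $\ln\mathbb Ee^{aV}\le C|\mathcal K|$ for a small constant $a$. Apply (F3) with $\beta_0^2=a/2$. ∎

### B. Preservation of the Laws

The actual channels of a cluster in slot $t$ are independent of $Z$ and of its past actions. By Lemma 1 and induction on $t$, its action sequence has the same conditional law given $Z$ as in the reference run. This proves the first claim of the theorem.

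The construction has two further properties. Given $Z$, the actions of different clusters under $Q'$ are independent. Also, $(Z,Q')$ is independent of the actual channels between clusters.

Let $\hat U$ and $\hat U'$ be the utilities of the reference run and the actual run when each cluster's sum-rate is replaced by $f_{\mathcal K,t}$. We bound the three terms of

$$U^Q-U^{Q'}=(U^Q-\hat U)+(\hat U-\hat U')+(\hat U'-U^{Q'}).$$

### C. The Lost Opportunism

Put $\bar\tau=\sum_kp_k\tau_k$. We may assume $\bar\tau\le1$, since otherwise (1) is trivial.

Fix $\mathcal K$ and $t$, and let $Y=(Z,Q_{\mathcal K,1},\dots,Q_{\mathcal K,t-1})$, which takes finitely many values. For each value $y$, let $\lambda_y$ be the thresholds of Definition 4 and $F_y$ the corresponding function of Lemma 3. In the reference run,

$$f_{\mathcal K,t}(Q_{\mathcal K,t},G_{\mathcal K,t})\le F_Y(G_{\mathcal K,t})-\lambda_Y(Q_{\mathcal K,t}).$$

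In the actual run this holds with equality, and the channels are independent of $Y$. The threshold term has the same mean in both runs. So the expected values of $f_{\mathcal K,t}$ in the reference and actual runs differ by at most

$$\sum_yP(Y=y)\Big(\mathbb E[F_y(G_{\mathcal K,t})\mid Y=y]-\mathbb EF_y(G_{\mathcal K,t})\Big)\le C\beta|\mathcal K|+\frac{\mathbb I(G_{\mathcal K,t};Y)}{\beta}.\tag{4}$$

Here we used Lemma 3 and the variational inequality $\mathbb E_\mu\varphi\le D_{\rm KL}(\mu\|P)+\ln\mathbb E_Pe^\varphi$. The mutual information refers to the reference run.

Let $\mathcal F_{t-1}$ consist of the samples, the seed of $Q$, and all channels before slot $t$. Let $G_t$ denote all channels of slot $t$. Then $Y$ is a function of $(Z,\mathcal F_{t-1})$, the vectors $G_{\mathcal K,t}$ are independent over $\mathcal K$, and $G_t$ is independent of $\mathcal F_{t-1}$. Therefore

$$\sum_{t,\mathcal K}\mathbb I(G_{\mathcal K,t};Y)\le\sum_t\mathbb I(G_t;Z\mid\mathcal F_{t-1})\le\mathbb H(Z\mid\mathcal F_0)\le2sN\bar\tau\ln(n+1).$$

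The last step holds because at most $N\bar\tau$ cells are sampled on average. Sum (4) and take $\beta=\beta_0\sqrt{\bar\tau}$, or let $\beta\downarrow0$ if $\bar\tau=0$. We obtain

$$\hat U-\hat U'\le C\sqrt{\bar\tau}.\tag{5}$$

### D. The Forecast Error

Fix a slot and a class $k$, and drop both indices from $\epsilon_k,m_k,\tau_k$ and $\hat I_{v,k,t}$. At node $v$, let $I_v$ and $I_v'$ be the class-$k$ interference in the reference and actual runs. Let $\bar I_v$ and $\bar I_v'$ be the same sums with the gains replaced by their means. All of these vanish outside the cells of $\Lambda_k$.

By (2), (5) and the subadditivity of $d$, it remains to prove

$$\sum_v\mathbb E\big[d(\hat I_v,I_v)+d(I_v',\hat I_v)\big]\le C|\Lambda_k|\times\begin{cases}m,&\tau=0,\\ \sqrt{\epsilon m/\tau},&\tau>0.\end{cases}\tag{6}$$

If $\tau=0$, then $\hat I_v=0$. The first term vanishes, and the second has mean at most $\min\{1,\mathbb EI_v'\}\le m$.

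Let $\tau>0$ and $a=2\epsilon/\tau$. Omitting the index $v$, the triangle inequality bounds the summand in (6) by

$$d(\hat I,\bar I)+d(\bar I,I)+d(I',\bar I')+d(\bar I',\hat I).$$

*First term.* Given the reference actions, $\hat I$ is a sum of independent nonnegative variables with total mean $\bar I$. By (3), their second moments add up to at most $a\bar I$. The conditional mean of $d(\hat I,\bar I)$ is thus at most $\sqrt{a\bar I}/(1+\bar I)\le\sqrt{am}$.

*Second term.* Let $D=(\bar I-I)^+/\sqrt{\bar I}$. We have $d(\bar I,I)\le2D\sqrt{\min\{1,\bar I\}}$ in each of three cases:

- If $\bar I\le1$, then $d\le D\sqrt{\bar I}$.
- If $\bar I>1$ and $I\ge\bar I/2$, then $d\le2D/\sqrt{\bar I}$.
- If $\bar I>1$ and $I<\bar I/2$, then $2D\ge1\ge d$.

Lemma 2 with $\mathcal A=\Lambda_k$ and the Cauchy–Schwarz inequality give $\sum_v\mathbb Ed(\bar I_v,I_v)\le C|\Lambda_k|\sqrt{\epsilon m}$.

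*Third term.* Given $Q'$, the variable $I'$ has mean $\bar I'$ and variance at most $2\epsilon\bar I'$. As for the first term, $\mathbb Ed(I',\bar I')\le\sqrt{2\epsilon m}$.

*Fourth term.* Split $\bar I,\bar I',\hat I$ into the contributions $\bar I_{\mathcal K},\bar I'_{\mathcal K},\hat I_{\mathcal K}$ of the transmitting clusters, and define

$$S=(\bar I-\hat I)^2+\sum_{\mathcal K}(\bar I_{\mathcal K}-\hat I_{\mathcal K})^2.$$

Given $Z$, the forecasts are constants. The variables $\bar I'_{\mathcal K}$ are then independent, and each has the conditional law of $\bar I_{\mathcal K}$. Hence

$$\mathbb E[(\bar I'-\hat I)^2\mid Z]=\big(\mathbb E[\bar I-\hat I\mid Z]\big)^2+\sum_{\mathcal K}\operatorname{Var}(\bar I_{\mathcal K}\mid Z)\le\mathbb E[S\mid Z].$$

It follows that

$$\mathbb Ed(\bar I',\hat I)^2\le\mathbb E\frac{S}{(1+\hat I)^2}.\tag{7}$$

We show that the left side of (7) is at most $Cam$. On the right side, condition on the reference actions $Q$, and note that $\mathbb E[S\mid Q]\le2a\bar I$. If $m<1$, then $\bar I\le m$ and the claim follows. If $m=1$ and $a\ge1$, it follows from $d\le1$.

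Suppose that $m=1$ and $a<1$. The event $\hat I\ge\bar I/2$ contributes at most $2a\bar I/(1+\bar I/2)^2\le a$. On its complement, $S\le3\bar I^2$. By (F1), the complement has conditional probability at most $e^{-\bar I/(8a)}$, so it contributes at most $3\bar I^2e^{-\bar I/(8a)}\le Ca^2\le Ca$.

Thus $\mathbb Ed(\bar I',\hat I)\le C\sqrt{am}$. Since $\tau\le1$, the four bounds give (6). ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

Partition the plane into $r\times r$ squares by a grid with a uniformly random integer shift. An STBS with these clusters has radius $r$.

Index the classes by the powers of two $\ell\le r$. Class $\ell$ contains the inter-cluster pairs at distance in $[\ell,2\ell)$, and the last class also contains all longer pairs. A cell belongs to a pair of class $\ell$, other than the last class, only if a grid line passes within distance $2\ell$ of it. For the last class, $\ell>r/2$. So $\mathbb Ep_\ell\le8\ell/r$ for every class.

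By (A2), we can take $\epsilon_\ell=B\ell^{-\alpha}$. We take $m_\ell=1$ if $\alpha\le2$, and $m_\ell=\min\{1,C\ell^{2-\alpha}\}$ otherwise. Then $\epsilon_\ell m_\ell\le C\eta_\ell^3$, where

$$\eta_\ell=\begin{cases}\ell^{-\alpha/3},&\alpha\le2,\\ \ell^{(2-2\alpha)/3},&\alpha>2.\end{cases}$$

For a cutoff $\ell_0$, put $W=r^{-1}\sum_{\ell\ge\ell_0}\ell\,\eta_\ell$, which is at most $2$. Choose $\tau_\ell=\eta_\ell\sqrt{W/2}$ for $\ell\ge\ell_0$, and $\tau_\ell=0$ for $\ell<\ell_0$.

The right side of (1) is concave and increasing in $(p_\ell)$. Averaging over the shift shows that, for some shift,

$$U^Q-U^{Q'}\le CW^{3/4}+\frac Cr\sum_{\ell<\ell_0}\ell\,m_\ell.\tag{8}$$

It remains to choose the cutoff.

- For $\alpha\le2$, take $\ell_0=1$. Then $W\le Cr^{-\alpha/3}$.
- For $2<\alpha<5/2$, take $\ell_0=1$. Then $W\le Cr^{(2-2\alpha)/3}$.
- For $\alpha=5/2$, take $\ell_0=1$. Then $W\le C(\ln r)/r$.
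- For $5/2<\alpha<3$, take $\ell_0=r^{1/(7-2\alpha)}$. The two terms of (8) are at most $Cr^{-3/4}\ell_0^{(5-2\alpha)/4}$ and $C\ell_0^{3-\alpha}/r$. Both equal $Cr^{-(4-\alpha)/(7-2\alpha)}$.
- For $\alpha\ge3$, take $\ell_0=2r$. Then $W=0$. The second term is at most $C(\ln r)/r$ for $\alpha=3$ and $C/r$ for $\alpha>3$.

In each case (8) gives the stated bound. Taking the supremum over fair schedulers $Q$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. Cells, Hubs and Bonds

Label the two users of each cell by $\pm1$. A *UL cell* has only its two HD-UL virtual users, and a *DL cell* has only its two HD-DL virtual users. An action is then a sign $\sigma_x$. The only nonzero inter-cell gains are static and join users of UL cells to users of DL cells.

Both users of a DL cell have direct gain $e^\gamma-1$. Its rate under interference $I$ is

$$\psi(I)=\ln\Big(1+\frac{e^\gamma-1}{1+I}\Big).$$

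This function is convex and decreasing. On $[0,1]$ it satisfies $c\le-\psi'\le1$ and $\psi''\le1$.

The direct gains of a UL cell $y$ are chosen so that its rate is $\gamma/2+h_y\sigma_y$. In a *fading* cell, $h_y$ is uniform on $\{\pm\delta\}$, where $0<\delta\le\gamma/2$, independently over cells and slots. In all other UL cells, $h_y=0$.

The UL cells are partitioned into *hubs*, and each fading cell is a hub by itself. All cells of a hub have the same gains to the DL users. For fixed DL actions, each interference power is affine in the hub averages of $\sigma$. The network sum-rate $R$ is therefore convex in these averages. When maximizing over the actions of a hub, we may thus assume that all its cells use the same sign.

Suppose that two hubs have at least $w$ cells each, and that they lie together with $w$ unused sites in a set of diameter at most $D$. We *bond* the hubs by placing DL cells on those sites. Let $\iota=\min\{1,BwD^{-\alpha}\}$. For each of the two hubs $\mathcal H$, user $\sigma$ of each new cell hears user $-\sigma$ of every cell of $\mathcal H$ with gain $\iota/|\mathcal H|$. These gains satisfy (A2).

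If the hubs have signs $a$ and $a'$, the best rate of a new cell is $\psi(0)$ when $a=a'$ and $\psi(\iota)$ otherwise. Up to an additive constant, the bond contributes $Jaa'$, where

$$J=\tfrac w2\big(\psi(0)-\psi(\iota)\big)\ge c\,w\min\{1,wD^{-\alpha}\}.\tag{9}$$

Write $[z]_J$ for $z$ clipped to $[-J,J]$. We will eliminate hubs using the identity

$$\max_{a'=\pm1}(za'+Jaa')=\max\{|z|,J\}+a\,[z]_J.\tag{10}$$

Finally, let $\mathcal D$ be a set of cells at distance greater than $r$ from all fading cells. Under a scheduler of radius $r$, the actions of $\mathcal D$ are independent of the current fading, even if the whole past is known. With vacuous demands, this gives, for every $s$,

$$N(U_s^*-U^*_{s,r})\ge\mathbb E\max_\sigma R-\max_{\sigma_{\mathcal D}}\mathbb E\max_{\sigma_{\Lambda\setminus\mathcal D}}R.\tag{11}$$

The sum-rate is invariant under $(\sigma,h)\mapsto(-\sigma,-h)$. With uniform tie-breaking, the centralized maximizer gives each user the share $1/2$. So (11) also holds for long-term equal shares.

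### B. The Building Block

**Lemma 4.** *Let $b$ be a power of two if $\alpha<3$, and let $b=1$ if $\alpha\ge3$. For an integer constant $\Gamma$, a square of side $\Gamma b$ can hold a block with $b^2$ fading cells, an output hub of $b^2$ cells, and $b^2$ unused sites, with the following property. When the output hub has sign $a$, the largest sum-rate of the block is $A+\xi a$, where $A$ and $\xi$ depend only on $h$, and $\xi$ is odd in $h$. With $S=\sum_yh_y$,*

$$\mathbb E\xi^2\le\delta^2b^2,\qquad\big(\mathbb E(S-\xi)^2\big)^{1/2}\le C\delta^2b.\tag{12}$$

*Proof.* Suppose first that $\alpha<3$ and $b=2^k$. Set

$$\alpha'=\max\{\alpha,2\},\qquad\rho=2^{-(3-\alpha')/4}<1,\qquad w_j=\lceil(4\rho)^j\rceil.$$

Divide the square dyadically into squares of side $\Gamma2^j$, for levels $j=0,\dots,k$. Each square of level $j$ receives a hub of $w_j$ cells. It also receives $w_j$ DL cells that bond this hub to the hub of its parent square. The hub of level $k$ is bonded to the output hub instead. The hubs of level $0$ are the fading cells.

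In a square of level $j$, the levels up to $j$ use at most

$$\sum_{i\le j}2w_i4^{j-i}\le\frac{4\cdot4^j}{1-\rho}$$

sites. If $\Gamma^2\ge2+4/(1-\rho)$, the cells can be placed level by level, leaving room for the output hub and the unused sites. By (9), the bonds leaving level $j$ have a common coefficient

$$J_j\ge c\,(16\rho^22^{-\alpha'})^j=c\,2^j\nu^j,\qquad\nu=2^{(3-\alpha')/2}>1.$$

Eliminate the hubs from the leaves upward using (10). The coefficient $\zeta_j$ of the sign of a level-$j$ hub satisfies

$$\zeta_0=h,\qquad\zeta_{j+1}=\sum_{i=1}^4[\zeta_j^{(i)}]_{J_j},\qquad\xi=[\zeta_k]_{J_k},$$

where the four copies are independent. All these variables are odd in $h$. Clipping reduces absolute values, so induction gives

$$\mathbb E\zeta_j^2\le4^j\delta^2,\qquad\mathbb E\zeta_j^4\le3\cdot16^j\delta^4.$$

The difference $S-\xi$ is the sum of the clipping errors over all hubs. Level $j$ contributes $4^{k-j}$ independent centered errors. Each has second moment at most $\mathbb E\zeta_j^4/J_j^2\le C\delta^44^j\nu^{-2j}$. Their sum has $L^2$ norm at most $C\delta^2b\,\nu^{-j}$, and summing over $j$ proves (12).

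If $\alpha\ge3$, only level $0$ is present. The same calculation applies with $\Gamma=2$ and $J_0\ge c$. ∎

Below we also use the following consequence of Hölder's inequality and the fourth moment. A sum of $M$ independent uniform signs has mean absolute value at least $\sqrt{M/3}$.

### C. The Case $\alpha>5/2$

Let $b\le r$ and $M=\lceil r/b\rceil$. Place $2M+1$ blocks side by side, and set $h=0$ in all but the first $M$. Bond consecutive output hubs using the unused sites. By (9), these bonds have coefficient $J\ge cb^{4-\alpha}$. The network has $N\le CMb^2$ cells.

Take $\mathcal D$ to be the last output hub, which is farther than $r$ from every fading cell. Given its average action $a$, the maximum of $R$ over all other cells is convex in $a$. By (10), this maximum equals $A'+\zeta a$ at $a=\pm1$. Here $\zeta$ is obtained by adding $\xi_1,\dots,\xi_M$ in turn and clipping at $J$ after each addition. By convexity, the maximum is at most $A'+\zeta a$ on all of $[-1,1]$. Since $\mathbb E\zeta=0$, the right side of (11) is at least $\mathbb E|\zeta|$.

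Let $T_i=\xi_1+\dots+\xi_i$ and $v=\delta b\sqrt M$. By (12), if $\delta$ is below a small constant, then

$$\mathbb ET_M^2\le v^2,\qquad\mathbb E|T_M|\ge v/\sqrt3-C\delta v\ge v/2.$$

We have $\zeta=T_M$ unless $\max_i|T_i|>J$. By Kolmogorov's inequality, that event has probability at most $v^2/J^2$. If $v\le J/4$, the Cauchy–Schwarz inequality gives $\mathbb E|\zeta|\ge v/2-v^2/J\ge v/4$. In that case

$$U_s^*-U_{s,r}^*\ge\frac{c\,\delta}{b\sqrt M}.$$

For $5/2<\alpha<3$, let $b$ be the largest power of two not exceeding $r^{1/(7-2\alpha)}$. Then $b\sqrt M\le\sqrt{2rb}\le Cb^{4-\alpha}$, so a small constant $\delta$ ensures $v\le J/4$. The loss is at least $c(rb)^{-1/2}\ge c\,r^{-(4-\alpha)/(7-2\alpha)}$.

For $\alpha\ge3$, take $b=1$ and let $\delta$ be a small constant multiple of $r^{-1/2}$. The loss is at least $c/r$.

### D. The Case $\alpha\le5/2$

It suffices to treat large $r$, because a network that works for one radius gives the same lower bound for all smaller radii.

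Let $T$ be the largest power of four not exceeding $r^{\min\{\alpha,2\}}$. Let $b$ be the largest power of two with $b^2\le r^\alpha/\sqrt T$. As $r$ grows, $b\to\infty$ and $b^2/T\to0$. Hence $M=T/b^2$ is a power of four for large $r$.

By the central limit theorem, $P(|S|\le\delta b/5)\le1/5$ for large $b$. By (12) and Chebyshev's inequality, we can fix a small constant $\delta$ such that

$$P(|\xi|\le\delta b/10)\le1/4.\tag{13}$$

Arrange $M$ blocks in a square array. At distance $r+1$ from the array, place a square $\mathcal D$ of $T$ further DL cells. The network has $N\le CT$ cells and diameter at most $(\Gamma+3)r$.

Let $\mathbf H$ consist of $M$ columns of a $T\times T$ Hadamard matrix, so that $\mathbf H^{\mathsf T}\mathbf H$ is $T$ times the identity. User $\sigma$ of cell $x\in\mathcal D$ hears user $-\sigma H_{xi}$ of every cell in output hub $i$ with gain $g=c_0r^{-\alpha}$. For a small constant $c_0\le1$, (A2) holds and $gT\le1$.

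Let $a\in\{\pm1\}^M$ be the signs of the output hubs, and define

$$z=\mathbf Ha/\sqrt M,\qquad\mu=gb\sqrt T/2.$$

Then $\|z\|_2^2=T$ and $\mu b\le c_0/2$. The interference in cell $x\in\mathcal D$ is $gT/2-\mu\sigma_xz_x$, which lies in $[0,1]$. Put $\psi_1=-\psi'(gT/2)$. By Lemma 4 and Taylor's formula, the sum-rate after optimizing inside the blocks is

$$A''+\sum_i\xi_ia_i+\psi_1\mu\sum_{x\in\mathcal D}\sigma_xz_x+\mathcal E,\qquad0\le\mathcal E\le\mu^2T,\tag{14}$$

where $A''$ does not depend on $a$ or $\sigma_{\mathcal D}$.

A centralized scheduler can take $a_i=\operatorname{sign}\xi_i$, breaking ties by fair coins, and then $\sigma_x=\operatorname{sign}z_x$. The $a_i$ are independent uniform signs, so

$$\mathbb E\max_\sigma R\ge\mathbb EA''+M\,\mathbb E|\xi|+\psi_1\mu T/\sqrt3.\tag{15}$$

Now fix $\sigma_{\mathcal D}$ and let $\varphi=\psi_1\mu\,\mathbf H^{\mathsf T}\sigma_{\mathcal D}/\sqrt M$. Orthogonality gives

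$$\|\varphi\|_2^2\le\psi_1^2\mu^2Tb^2,\qquad\|\varphi\|_1\le\psi_1\mu T.$$

By (14), the maximum over the remaining actions has mean at most

$$\mathbb EA''+\sum_i\mathbb E|\xi_i+\varphi_i|+\mu^2T.$$

Since $\xi$ is symmetric, for every $u>0$,

$$\mathbb E|\xi+\varphi_i|-\mathbb E|\xi|=\mathbb E(|\varphi_i|-|\xi|)^+\le|\varphi_i|\,P(|\xi|\le u)+\frac{\varphi_i^2}{4u}.$$

Take $u=\delta b/10$ and use (13). The mean of the maximum is then at most

$$\mathbb EA''+M\,\mathbb E|\xi|+\psi_1\mu T/4+C\mu^2Tb,\tag{16}$$

where $C$ does not depend on $c_0$.

Subtracting (16) from (15), the right side of (11) is at least $\mu T(\psi_1/4-C\mu b)$. Since $\mu b\le c_0/2$, this is at least $c\mu T$ once $c_0$ is small enough. Consequently,

$$U_s^*-U_{s,r}^*\ge c\mu\ge c\,r^{-\alpha/2}T^{1/4}\ge\begin{cases}c\,r^{-\alpha/4},&\alpha\le2,\\ c\,r^{-(\alpha-1)/2},&2\le\alpha\le5/2.\end{cases}$$

This proves Theorem 3. ∎

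For the converse in Corollary 1, use the last network with $\alpha=2$ and $r=\max\{r_0,\lceil\epsilon^{-1/2}\rceil\}$, where $r_0$ is a large constant. Take $\mathcal D$ and its complement as the two clusters. The links between them have strength at most $g\le\epsilon$. Inequality (11) applies, and the loss is at least $c\,r^{-1/2}\ge c\,\epsilon^{1/4}$. ∎
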